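# Contraction of the Advanced Step Real-Time Iteration without Linear Independence: Exact Rate and the Need for Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known contraction estimate for the Advanced Step Real-Time Iteration assumes strong regularity and Q-linear convergence. We prove a local estimate that needs neither, for the scheme with full SQP steps and exact constraint Jacobians. We assume the Mangasarian–Fromovitz condition along a continuous solution branch over a compact parameter set. We also assume a positive definite Hessian approximation whose reduced relative error is at most $\kappa<1$ for every multiplier. Up to a constant, past primal errors then decay by any factor $\alpha>\kappa$ per quadratic program while the parameter moves. No rate below the least such $\kappa$ survives small relaxations of the inequalities. A parameter change $\delta$ contributes $O(\min\{\delta^{1/2},\delta/\sigma\})$, where $\sigma\ge0$ bounds the nonzero singular values of the nearly active constraint gradients from below, and this order is attained. The contribution improves to the displacement of the parameter and the solution if $\kappa<1/2$, or if the number $j$ of inner iterations satisfies $7\kappa^{j-1}\le1-\kappa$. For $\kappa>1/2$ this improvement can fail without inner iterations, and as $\kappa\to1$ at least of order $1/(1-\kappa)$ of them are necessary in the worst case.

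*Keywords:* nonlinear model predictive control, real-time iterations, degenerate nonlinear programs

## 1. INTRODUCTION

Nonlinear Model Predictive Control (NMPC) computes its feedback from an Optimal Control Problem (OCP) that depends on the current state $x$:

$$
\begin{aligned}
\min_{s,u}\ \ &\sum_{i=0}^{N-1}\ell_i(s_i,u_i)+\ell_N(s_N)\\
\text{s.t.}\ \ &s_0=x,\quad s_{i+1}=\psi(s_i,u_i),\quad \pi(s_i,u_i)\le0\quad(0\le i<N),\quad \pi_N(s_N)\le0 .
\end{aligned}\tag{1}
$$

Real-time methods follow its solution with a fixed number of iterations per sample. The Real-Time Iteration (RTI) of Diehl (2001) takes one step of Sequential Quadratic Programming (SQP). The controller of Zavala and Biegler (2009) solves the OCP in advance for a predicted state $\tilde x^{k+1}$. The Advanced Step Real-Time Iteration (AS-RTI) of Nurkanović et al. (2019) lies between the two. It spends $j$ inner iterations on the predicted problem and solves one Quadratic Program (QP) when the state $x^{k+1}$ arrives.

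Building on Tran-Dinh et al. (2012) and Zanelli et al. (2019), Nurkanović et al. (2020, Theorem 9) proved that its error satisfies

$$
\|e^{k+1}\|\le(\tilde\alpha_0^{k+1})^j\big[\nu^k\|e^k\|+\zeta^k\|\tilde x^{k+1}-x^k\|\big]+\eta^k\|x^{k+1}-\tilde x^{k+1}\| .\tag{2}
$$

They assume strong regularity (Robinson, 1980), usually ensured through the Linear Independence Constraint Qualification (LICQ), and Q-linear convergence in a ball whose radius does not depend on $x$. Frey et al. (2024) bound the error for all four levels of the Multi-Level Iteration (Bock et al., 2007), again under LICQ. The stability theory of Liao-McPherson et al. (2020) also rests on strong regularity.

LICQ easily fails in (1), for example when a state bound and the bound on the input that drives this state are active together. The Mangasarian–Fromovitz Constraint Qualification (MFCQ) is much milder. It holds automatically if the input constraints are convex and strictly feasible and all other inequalities are softened by slacks. Under MFCQ, however, multipliers may jump and the solution need not be Lipschitz continuous (Robinson, 1982).

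Path-following methods for such problems were developed by Jäschke et al. (2014), Kungurtsev and Jäschke (2017) and Kungurtsev (2026). They select multipliers or working sets by additional computations. The last two works prove tracking estimates under constant rank conditions. For one fixed problem, degenerate SQP is studied by Anitescu (2000) and Wright (2002). The recent linear convergence theorem of Nurkanović (2026) requires unique multipliers.

### 1.1 Contributions and Outline

We analyze the unmodified AS-RTI with exact Jacobians under MFCQ and a bound $\kappa<1$ on the reduced relative Hessian error. We assume no rank condition, strict complementarity or convergence property. The contributions are as follows.

1. We prove a local estimate of the shape (2) for every $j\ge0$ and every rate $\alpha>\kappa$. Thus a changing rank of the constraint Jacobian costs a constant factor but leaves the rate intact.
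2. We determine the worst-case order of the prediction error term, which passes from linear to square root as the problem degenerates.
3. We identify a second threshold, $\kappa=1/2$, caused by the motion of the parameter. Above it, the RTI can sustain oscillations far larger than the motion of the solution. Inner iterations remove them, and we determine how many are needed up to a logarithmic factor.

Section 2 describes the scheme. Section 3 studies sequences of SQP steps, and Section 4 proves the main theorem. Section 5 gives the examples that show sharpness.

## 2. THE ADVANCED STEP REAL-TIME ITERATION

### 2.1 Sequential Quadratic Programming

The OCP (1) is a special case of

$$
\min_w f(w)\quad\text{s.t.}\quad c(w)+Mx\in K:=\{0\}^{m_E}\times(-\infty,0]^{m-m_E},\tag{3}
$$

where $f$ and $c$ are twice continuously differentiable. Let $J=c'$ have rows $J_i$, and put $\mathcal L(w,y)=f(w)+y^\top c(w)$ and $W=\nabla^2_{ww}\mathcal L$. The KKT conditions are $\nabla_w\mathcal L(w,y)=0$ and $y\in\mathcal N_K(c(w)+Mx)$, where $\mathcal N_K$ is the normal cone.

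An SQP step from $w$ solves

$$
\min_{\Delta w}\ \nabla f(w)^\top\Delta w+\tfrac12\Delta w^\top A\,\Delta w\quad\text{s.t.}\quad c(w)+Mx+J(w)\Delta w\in K .\tag{4}
$$

Unless stated otherwise, $A=A(w)$ is a continuous, symmetric positive definite Hessian approximation, such as a regularized Gauss–Newton matrix. We write $\Phi(w,x)=w+\Delta w$ for the new iterate.

### 2.2 Preparation and Feedback

Given $w^k$, the AS-RTI computes

$$
\tilde w_0=w^k,\qquad \tilde w_i=\Phi(\tilde w_{i-1},\tilde x^{k+1})\quad(1\le i\le j),\qquad w^{k+1}=\Phi(\tilde w_j,x^{k+1}).\tag{5}
$$

The $j$ *inner steps* form the preparation phase, and the last one is the *feedback step*. For $j=0$ we set $\tilde x^{k+1}=x^k$ and obtain the RTI. Since multipliers need not be unique, we measure the primal error $e^k=w^k-\bar w(x^k)$, where $\bar w$ is the solution branch introduced next.

## 3. CONTRACTION ESTIMATE FOR SQP STEPS WITH A MOVING PARAMETER

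**Assumption 1.** (Solution branch) The set $X$ is compact and $\bar w$ is continuous on $X$. For each $x\in X$, the point $\bar w(x)$ is a KKT point of (3), with multiplier set $\Lambda(x)$, and satisfies MFCQ. That is, the equality rows of $J(\bar w(x))$ are independent, and their null space contains a direction along which all active inequalities have negative derivative.

For $y\in\Lambda(x)$, let $T(x,y)$ be the common null space of the equality rows of $J(\bar w(x))$ and of the inequality rows with $y_i>0$.

**Assumption 2.** (Hessian error) There is $\kappa\in(0,1)$ such that, for all $x\in X$, $y\in\Lambda(x)$ and $z\in T(x,y)$,

$$
\big|z^\top\big(A(\bar w(x))-W(\bar w(x),y)\big)z\big|\le\kappa\,z^\top A(\bar w(x))\,z .\tag{6}
$$

Condition (6) implies the strong second order sufficient condition for every multiplier, which with MFCQ gives the strong stability of Kojima (1980). Conversely, under that condition and Assumption 1, compactness shows that (6) holds for a large multiple of the identity. Under LICQ and strict complementarity, the least constant in (6) at a given $x$ is the known asymptotic rate of SQP (Messerer et al., 2021).

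We will use the number

$$
\tau:=\tfrac12\big(\kappa+\sqrt{\kappa^2+4\kappa}\,\big).\tag{7}
$$

It satisfies $\tau^2=\kappa(1+\tau)$, $\tau>\kappa$ and $\tau^4<7$. Moreover, $\tau<1$ if and only if $\kappa<1/2$.

To measure degeneracy, fix $\epsilon_0>0$ and let $I(x)$ contain the rows $i$ with $(c(\bar w(x))+Mx)_i\ge-\epsilon_0$. Let $\sigma(x)$ be the minimum of $1$ and of the nonzero singular values of all matrices formed from rows $J_i(\bar w(x))$, $i\in I(x)$. For $\sigma\in[0,1]$ put $X_\sigma=\{x\in X:\sigma(x)\ge\sigma\}$, so that $X_0=X$. Under LICQ or the constant rank condition, compactness gives $X_\sigma=X$ for some $\sigma>0$ when $\epsilon_0$ is small. Define the metrics

$$
\begin{aligned}
d_\sigma(x,x')&=\min\{\|x'-x\|^{1/2},\ \|x'-x\|/\sigma\},\\
d_w(x,x')&=\|x'-x\|+\|\bar w(x')-\bar w(x)\|,
\end{aligned}\tag{8}
$$

with $d_0(x,x')=\|x'-x\|^{1/2}$.

Finally, fix a compact set $\mathcal A$ of symmetric positive definite matrices that contains $A(w)$ for all $w$ within distance $1$ of $\bar w(X)$. The generic constant $C$ never depends on $\sigma$ or $j$.

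**Lemma 3.** Let Assumption 1 hold. There are $r_0\in(0,1]$ and $B$ with the following property. If $x,x'\in X$, $\|x'-x\|\le r_0$, $\|w-\bar w(x)\|\le r_0$ and $A\in\mathcal A$, then the QP (4) at $(w,x')$ has a unique solution. Its multipliers have norm at most $B$ and vanish outside $I(x)$. If $x'\to x^*$ and $w\to\bar w(x^*)$, the steps tend to zero and all cluster points of the multipliers lie in $\Lambda(x^*)$.

*Proof:* Consider such a convergent sequence, and let $p$ be the MFCQ direction at $x^*$. For each small $t>0$, the step $tp$ is eventually feasible after a vanishing correction of the equality residual. Hence there are feasible steps tending to zero, and the optimal values have nonpositive upper limit.

The solutions are therefore bounded. Each cluster point is feasible, with nonpositive cost, in a strictly convex QP at $(\bar w(x^*),x^*)$ whose solution is zero. So the steps tend to zero.

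Multipliers exist because the constraints of (4) are affine. An unbounded sequence of them would have a normalized limit $y\ne0$ in the normal cone with $J(\bar w(x^*))^\top y=0$, which MFCQ excludes. Cluster points satisfy the KKT conditions by continuity. The uniform claims follow by contradiction and compactness, since the rows outside $I(x)$ are eventually inactive in the QP. □

Fix a selection $\bar y(x)\in\Lambda(x)$. It has norm at most $B$ by Lemma 3. Consider a step as in that lemma, with result $w^+$, multiplier $y$ and linearized constraint value $c^+\in K$. Bars denote quantities at the *reference parameter* $x$, so $\bar c=c(\bar w)+Mx$ and $\bar J=J(\bar w)$. Put $e=w-\bar w$ and $e^+=w^+-\bar w$. Stationarity and the definition of $c^+$ give

$$
v:=\bar J^\top(y-\bar y)=\nabla_w\mathcal L(\bar w,y)-\nabla_w\mathcal L(w,y)-A(e^+-e),\tag{9}
$$

$$
\rho:=c^+-\bar c-\bar Je^+=c(w)-c(\bar w)-\bar Je+(J(w)-\bar J)(e^+-e)+M(x'-x).\tag{10}
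$$

Complementarity gives $(y_i-\bar y_i)(c_i^+-\bar c_i)\ge0$ in each row. Say that $\xi$ *conforms* to $\zeta$ if $\xi_i=t_i\zeta_i$ with $t_i\ge0$ for all $i$. Every $\xi$ conforming to $y-\bar y$ then satisfies $\xi^\top(\bar Je^++\rho)\ge0$. Hence

$$
v^\top e^+\ge-\|v-\bar J^\top\xi\|\,\|e^+\|-\|\xi\|\,\|\rho\| .\tag{11}
$$

The next lemma supplies good vectors $\xi$. Part (a) is the classical argument behind the error bound of Hoffman (1952). Part (b) tolerates arbitrarily small singular values, provided none is close to a given scale.

**Lemma 4.** Let $v=G^\top\zeta$. Let $\Sigma$ be the set of nonzero singular values of all matrices formed from rows $G_i$ with $\zeta_i\ne0$.

(a) Some $\xi$ conforming to $\zeta$ satisfies $G^\top\xi=v$ and $\|\xi\|\le\|v\|/\min\Sigma$.

(b) If $t>0$, $0<\epsilon<1$ and $\Sigma$ misses the interval $(\epsilon^2t,t/\epsilon)$, then some $\xi$ conforming to $\zeta$ satisfies

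$$\|v-G^\top\xi\|^2+t^2\|\xi\|^2\le\epsilon^2\big(t^2\|\zeta\|^2+2\|v\|^2\big).$$

*Proof:* If $v=0$, take $\xi=0$. Otherwise, delete rows and change signs so that $\zeta>0$. Conformity then means $\xi\ge0$. By Carathéodory's theorem, $v$ is a nonnegative combination of independent rows, which proves (a).

For (b), define for $\lambda>0$

$$g(\lambda)=\min_{\xi\ge0}\ \|v-G^\top\xi\|^2+\lambda\|\xi\|^2,$$

with minimizer $\xi(\lambda)$. The function $g$ is concave with supergradient $\|\xi(\lambda)\|^2$. On its support $S$, the minimizer equals $(G_SG_S^\top+\lambda I)^{-1}G_Sv$. Therefore

$$
\|\xi(\lambda)\|^2\le\|v\|^2\max_{\gamma\in\Sigma}\frac{\gamma^2}{(\gamma^2+\lambda)^2}\le\|v\|^2\Big(\frac{\epsilon^4t^2}{\lambda^2}+\frac{\epsilon^2}{t^2}\Big).
$$

Integration from $\epsilon^2t^2$ to $t^2$ gives $g(t^2)\le g(\epsilon^2t^2)+2\epsilon^2\|v\|^2$. The choice $\xi=\zeta$ shows that $g(\epsilon^2t^2)\le\epsilon^2t^2\|\zeta\|^2$. □

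**Lemma 5.** There is $C_1$ such that every step as in Lemma 3 with $x\in X_\sigma$ satisfies

$$
\|e^+\|\le C_1\big(\|e\|+d_\sigma(x,x')\big).\tag{12}
$$

*Proof:* We may assume $\|e\|\le\|e^+\|$. Put $\delta=\|x'-x\|$ and $d=d_\sigma(x,x')$. By (9) and (10),

$$\|v+Ae^+\|\le C\|e\|,\qquad\|\rho\|\le C(\|e\|\|e^+\|+\delta).$$

Taking either $\xi=y-\bar y$ or the vector from Lemma 4(a), we obtain $\bar J^\top\xi=v$ with $\|\xi\|\le C\min\{1,\|e^+\|/\sigma\}$. Since $\delta\min\{1,\|e^+\|/\sigma\}\le d^2+d\|e^+\|$, inequality (11) yields

$$\|e^+\|^2\le C(\|e\|+d)\|e^+\|+Cd^2 .$$

This implies (12). □

We now magnify a fixed number of steps near the solution. In the limit they become steps of the linearization method for a maximum of quadratics. Inequalities (17) and (18) below adapt the classical analysis of that method (Nesterov, 2004, Section 2.3).

**Lemma 6.** Let Assumptions 1 and 2 hold, and fix $L\ge2$. Consider a sequence, whose index we suppress, of data $h>0$, $\sigma\in[0,1]$, $w_0$, $x_0,\dots,x_L\in X$ and $\hat x_1,\dots,\hat x_L\in X_\sigma$ with

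$$
h\to0,\quad\|w_0-\bar w(x_0)\|\le h,\quad d_w(x_0,\hat x_l)=o(h),\quad d_\sigma(\hat x_l,x_l)=o(h).\tag{13}
$$

Then the iterates $w_l=\Phi(w_{l-1},x_l)$ are eventually defined. Along a subsequence, $x_0\to x^*$ and the limits $z_l=\lim\,(w_l-\bar w(x_0))/h$ exist, with $\|z_l\|\le C_1\|z_{l-1}\|$. Put $A^*=A(\bar w(x^*))$ and $|z|^2=z^\top A^*z$. Then:

(i) $|z_l|\le\tau|z_{l-1}|$ for $l\ge2$.

(ii) If $l\ge1$ and $\hat x_{l+1}=\dots=\hat x_{l+i}$ throughout the sequence, then

$$|z_{l+i}|\le\tau\kappa^{(i-1)/2}(1-\kappa)^{-1/2}|z_l|.$$

(iii) There is a set $\Gamma$ of at most $m2^m$ numbers such that, for $l\ge2$ and $0<\epsilon<1$,

$$|z_l|\le(\kappa+C_2\sqrt\epsilon)\,|z_{l-1}|$$

unless $\Gamma$ meets $[\epsilon^2|z_{l-1}|,|z_{l-1}|/\epsilon]$. The constant $C_2$ depends neither on the sequence nor on $L$.

*Proof:* We analyze step $l$ with reference parameter $\hat x_l$, and attach the index $l$ to the quantities in (9) and (10). By (13),

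$$\|x_l-\hat x_l\|=o(h^2+\sigma h)=o(h).$$

Lemmas 3 and 5 show inductively that the steps exist and that $w_l-\bar w(x_0)=O(h)$. Pass to a subsequence on which $x_0$, the rescaled iterates and all multipliers converge, and on which $\sigma/h$ converges in $[0,\infty]$. Then (12) gives $\|z_l\|\le C_1\|z_{l-1}\|$.

The limits of $y_l$ and $\bar y_l$ lie in $\Lambda(x^*)$. Denote the corresponding Lagrangian Hessians at $\bar w(x^*)$ by $W_l$ and $\bar W_l$. Equation (9) gives

$$
b_l:=\lim v_l/h=(A^*-W_l)z_{l-1}-A^*z_l .\tag{14}
$$

*Step 1: a common subspace.* Put $J_0=J(\bar w(x_0))$. Let $(w',y',c')$ be any of the triples $(w_l,y_l,c_l^+)$ and $(\bar w(\hat x_l),\bar y_l,\bar c_l)$, $1\le l\le L$. It satisfies $y'\in\mathcal N_K(c')$ and

$$
\begin{aligned}
\nabla f(\bar w(x_0))+J_0^\top y'&=O(h),\\
c'&=c(\bar w(x_0))+Mx_0+J_0(w'-\bar w(x_0))+o(h).
\end{aligned}
$$

For any two triples it follows that

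$$-y'^\top c''-y''^\top c'=(y'-y'')^\top(c'-c'')=o(h).$$

The left side is a sum of nonnegative terms. Hence, if some limiting multiplier is positive in an inequality row $i$, then $c''_i=o(h)$ for every triple. In equality rows, $c''_i=0$. Subtracting the two triples with index $l$ gives $J_i(\bar w(x^*))z_l=0$ in all these rows.

Thus $z_1,\dots,z_L$ lie in the intersection $T$ of the spaces $T(x^*,y)$ over all limiting multipliers $y$. By (6) and symmetry, every limiting Hessian $W$ satisfies

$$|z^\top(A^*-W)z'|\le\kappa|z||z'|\qquad(z,z'\in T).$$

In particular, (14) yields, for $l\ge2$,

$$
|z_l|^2\le\kappa|z_l||z_{l-1}|-b_l^\top z_l .\tag{15}
$$

*Step 2: the case $\sigma/h\to\infty$.* Here $\rho_l=o(\sigma h)$, and Lemma 4(a) gives $\|\xi\|=O(h/\sigma)$. So (11) implies $b_l^\top z_l\ge0$. By (15), $|z_l|\le\kappa|z_{l-1}|$ for $l\ge2$, which proves all three claims.

From now on $\sigma/h$ is bounded, so $\|x_l-\hat x_l\|=o(h^2)$. Taylor expansion of (10) gives

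$$
\rho_l/h^2\to c''(\bar w(x^*))\big[z_{l-1},\,z_l-\tfrac12z_{l-1}\big].\tag{16}
$$

*Step 3: proof of (i).* Divide $v_l^\top e_l^++(y_l-\bar y_l)^\top\rho_l\ge0$ by $h^2$ and use (14) and (16). The limit is

$$
|z_l|^2\le z_{l-1}^\top(A^*-\bar W_l)\big(z_l-\tfrac12z_{l-1}\big)+\tfrac12z_{l-1}^\top(A^*-W_l)z_{l-1}.
$$

The right side is at most $\kappa|z_{l-1}|(|z_l|+|z_{l-1}|)$. Since $\tau^2=\kappa(1+\tau)$, claim (i) follows.

*Step 4: proof of (ii).* The steps $p=l+1,\dots,l+i$ share $\bar c$, $\bar J$, $\bar y$ and $\bar W$. We have

$$
0\le-y_p^\top\bar c\le(y_p-\bar y)^\top(c_p^+-\bar c)=v_p^\top e_p^++(y_p-\bar y)^\top\rho_p=O(h^2).
$$

So we may assume that $a_p=\lim y_p^\top\bar c/h^2\le0$ exists. Define

$$q_p(z)=a_p+b_p^\top z+\tfrac12z^\top W_pz .$$

Add an index $\circ$ with $y_\circ=\bar y$, $a_\circ=0$, $b_\circ=0$ and $W_\circ=\bar W$. Let $F$ be the maximum of these $i+1$ quadratics, and put

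$$V(z)=F(z)+\tfrac{1-\kappa}2|z|^2.$$

Since $F\ge q_\circ$, we have $V(z)\ge(1-\kappa)|z|^2$ on $T$.

Fix a step $p$, and write $z=z_{p-1}$ and $\Delta=z_p-z$. For every index $n$, complementarity gives $(y_n-y_p)^\top c_p^+\le0$. Insert $c_p^+=\bar c+\bar Je_p^++\rho_p$, divide by $h^2$ and use (16). This gives

$$
q_n(z_p)-\tfrac12\Delta^\top W_n\Delta\le q_p(z_p)-\tfrac12\Delta^\top W_p\Delta=q_p(z)-|\Delta|^2,
$$

where the equality uses $\nabla q_p(z)=-A^*\Delta$ from (14). Since $\Delta^\top W_n\Delta\le(1+\kappa)|\Delta|^2$,

$$
F(z_p)\le q_p(z)-\tfrac{1-\kappa}2|\Delta|^2 .\tag{17}
$$

Expanding $q_p(0)=a_p\le0$ about $z$ gives

$$
q_p(z)+\tfrac{1-\kappa}2|z|^2\le-\Delta^\top A^*z .\tag{18}
$$

Hence $|z_p|^2\le\kappa|z|^2-2q_p(z)+|\Delta|^2$. Multiply this by $(1-\kappa)/2$ and add (17):

$$
V(z_p)\le\kappa\Big(q_p(z)+\tfrac{1-\kappa}2|z|^2\Big).\tag{19}
$$

The right side is at most $\kappa V(z)$. By (18) and (i), it is also at most $\kappa(1+\tau)|z|^2=\tau^2|z|^2$. Using the second bound in the first step and the first bound afterwards proves (ii).

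*Step 5: proof of (iii).* List the singular values of all row submatrices of $J_0$. There are at most $m2^m$ of them. Along a subsequence, their quotients by $h$ converge in $[0,\infty]$. Let $\Gamma$ consist of the finite limits. Each $J(\bar w(\hat x_l))$ gives the same limits, because it differs from $J_0$ by $o(h)$.

Suppose that $z_{l-1}\ne0$ and that $\Gamma$ misses the stated closed interval. Then Lemma 4(b) eventually applies to $v_l$ with $t=h|z_{l-1}|$. By (12), (14) and (16), eventually

$$\|e_l^+\|\le Ct,\qquad\|v_l\|\le Ct,\qquad\|\rho_l\|\le Ct^2,$$

with $C$ independent of the sequence and of $L$. Since $\|y_l-\bar y_l\|\le2B$, we obtain $\xi$ with $\|v_l-\bar J_l^\top\xi\|\le C\epsilon t$ and $\|\xi\|\le C\epsilon$. Now (11) gives $b_l^\top z_l\ge-C_2^2\epsilon|z_{l-1}|^2$ for a suitable $C_2$, and (15) proves the claim. If $z_{l-1}=0$, then $z_l=0$. □

By (iii), slow steps occur only near finitely many scales. We next show that the iterates pass each scale in a bounded number of steps.

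**Lemma 7.** Let Assumptions 1 and 2 hold and let $\alpha\in(\kappa,1)$. There are $L$ and $\eta>0$ with the following property. Suppose that $0<h\le\eta$, $\|w_0-\bar w(x_0)\|\le h$ and $x_0,\dots,x_L\in X$, and that one of the following holds.

(a) $x_0\in X_\sigma$ and $d_\sigma(x_0,x_l)\le\eta h$ for all $l$.

(b) $d_w(x_0,x_l)\le\eta h$ for all $l$. In addition, either $\kappa<1/2$, or $x_1,\dots,x_L$ are the parameters of consecutive steps of (5) with $7\kappa^{j-1}\le1-\kappa$.

Then the iterates $w_l=\Phi(w_{l-1},x_l)$ are defined, and $\|w_L-\bar w(x_0)\|\le\alpha^Lh$.

*Proof:* Fix $L$ and suppose that the claim fails for a sequence $\eta\to0$. We may assume that the same case occurs throughout, with the feedback steps at fixed positions. Apply Lemma 6 with $\hat x_l=x_0$ in case (a), and with $\hat x_l=x_l$ and $\sigma=0$ in case (b). Then $\|z_0\|\le1$ and $\|z_L\|\ge\alpha^L$. In particular, no $z_l$ vanishes.

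We claim that there are $C_3$ and $\theta<1$, depending only on $\kappa$, with

$$
|z_{l'}|\le C_3\theta^{l'-l}|z_l|\qquad(1\le l\le l'\le L).\tag{20}
$$

In case (a) this follows from (ii). In case (b) with $\kappa<1/2$ it follows from (i).

In the remaining case, let $j_0$ be the least integer with $7\kappa^{j_0-1}\le1-\kappa$, and put

$$\theta=\max\{\sqrt\kappa,\ (\tau^2/\sqrt7)^{1/(j_0+1)}\}<1.$$

By (i) and (ii), a feedback step followed by $j\ge j_0$ inner steps multiplies $|z|$ by at most $(\tau^2/\sqrt7)\kappa^{(j-j_0)/2}\le\theta^{j+1}$. The steps $l+1,\dots,l'$ consist of such groups, at most two further runs of inner steps, and at most one further feedback step. Applying (i) and (ii) to these remaining pieces proves (20).

Choose $\epsilon\in(0,1)$ with $\beta:=\kappa+C_2\sqrt\epsilon<\alpha$, and then $n_0$ with $C_3\theta^{n_0}<\epsilon^3$. Suppose that the same $\gamma\in\Gamma$ lies in the intervals of (iii) for two indices $2\le l<l'$. Then

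$$|z_{l'-1}|\ge\epsilon\gamma\ge\epsilon^3|z_{l-1}|,$$

so $l'-l<n_0$ by (20). Consequently, all but at most $n_0m2^m$ of the steps $l\ge2$ contract by $\beta$. The others expand by at most $\tau<2$.

It follows that $\|z_L\|\le C_4\beta^L$, with $C_4$ independent of $L$ and of the sequence. If $L$ was chosen with $C_4\beta^L<\alpha^L$, this is a contradiction. □

## 4. CONTRACTION PROPERTIES

We can now state the main result.

**Theorem 8.** Let Assumptions 1 and 2 hold and let $\alpha\in(\kappa,1)$. There are $r>0$ and $C$, independent of $j$ and $\sigma$, with the following property. Suppose that all parameters in (5) lie in $X$, and that

$$\|e^0\|\le r,\qquad\|\tilde x^{k+1}-x^k\|\le r,\qquad\|x^{k+1}-\tilde x^{k+1}\|\le r\qquad(k\ge0).$$

Choose the metric $d$ in either of two ways:

(a) $d=d_\sigma$, where $j\ge0$ is arbitrary and all parameters lie in $X_\sigma$. The value $\sigma=0$ is always allowed.

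(b) $d=d_w$, provided that $\kappa<1/2$ or $7\kappa^{j-1}\le1-\kappa$.

Then all QPs have solutions, and $\|e^k\|\le\varepsilon^k$ for all $k$, where $\varepsilon^0=C\|e^0\|$ and

$$
\varepsilon^{k+1}=\alpha^j\big[\alpha\,\varepsilon^k+C\,d(x^k,\tilde x^{k+1})\big]+C\,d(\tilde x^{k+1},x^{k+1}).\tag{21}
$$

*Proof:* Take $L$ and $\eta$ from Lemma 7. We first show that

$$
d_w(x,x')\le(1+1/\eta)\,d_\sigma(x,x')\tag{22}
$$

for $x\in X_\sigma$ and $x'\in X$ at uniformly small distance. By uniform continuity, $h:=\|\bar w(x')-\bar w(x)\|\le\eta$. Suppose that $h>0$ and $d_\sigma(x,x')\le\eta h$. Apply Lemma 7(a) with $x_0=x$ to the stationary run $w_l=\bar w(x')$, $x_l=x'$ for $l\ge1$, started at $w_0=\bar w(x')$. It gives $h\le\alpha^Lh$, which is impossible. So $h\le d_\sigma(x,x')/\eta$. Together with $\|x'-x\|\le d_\sigma(x,x')$, this proves (22).

Now number all QPs of (5) consecutively, with parameters $x_l$ and results $w_l$, starting from $(w_0,x_0)=(w^0,x^0)$. Put

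$$E_l=\|w_l-\bar w(x_l)\|,\qquad\delta_l=d(x_{l-1},x_l).$$

In both cases $d_w(x_{l-1},x_l)\le C\delta_l$. Suppose that $E_l$ and all $\delta_i$ are at most a sufficiently small constant $r'$. Lemma 5, with reference parameter $x_{l+1}$, gives the single-step bound

$$E_{l+1}\le C(E_l+\delta_{l+1}).$$

Put $\Omega=\delta_{l+1}+\dots+\delta_{l+L}$ and $h=E_l+\Omega/\eta$. The triangle inequality gives $d(x_l,x_{l+i})\le\eta h$ for $i\le L$. Lemma 7 therefore yields the block bound

$$E_{l+L}\le\alpha^Lh+d_w(x_l,x_{l+L})\le\alpha^LE_l+C\Omega,$$

which is trivial if $h=0$.

Write any index as $l=qL+i$ with $0\le i<L$. Applying the block bound $q$ times and the single-step bound $i$ times gives

$$
E_l\le C\Big(\alpha^lE_0+\sum_{n=1}^l\alpha^{l-n}\delta_n\Big),\tag{23}
$$

with $C$ depending only on the previous constants, $\alpha$ and $L$. The right side is at most $C(E_0+\sup_n\delta_n/(1-\alpha))$. For small $r$ this is at most $r'$. By induction on $l$, all the steps exist and all the bounds used are valid.

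Within sample $k+1$, the parameter changes only at the first inner step and at the feedback step. Setting $l=k(j+1)$ in (23) gives the solution of the recursion (21). □

Estimate (2) allows different methods in the two phases. In our setting the feedback Hessian need not satisfy any accuracy condition.

**Corollary 9.** Let Assumptions 1 and 2 hold, let $\alpha\in(\kappa,1)$, and let the feedback QP use any matrix in $\mathcal A$. There are $r>0$ and $C$ such that, whenever the parameters lie in $X$ and $\|e^k\|$ and both parameter increments are at most $r$,

$$
\|e^{k+1}\|\le C\alpha^j\big[\|e^k\|+d_w(x^k,\tilde x^{k+1})\big]+C\,d_w(\tilde x^{k+1},x^{k+1})\qquad(j\ge0).
$$

*Proof:* Apply the argument for (23) to the inner steps, with constant parameter $\tilde x^{k+1}$ and $E_0\le\|e^k\|+d_w(x^k,\tilde x^{k+1})$. Then apply Lemma 5 to the feedback step, with reference parameter $x^{k+1}$. □

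The rate is optimal for every problem, once small relaxations of its inequalities are admitted.

**Proposition 10.** Let Assumption 1 hold, and let $\kappa_0\ge0$ be the least constant for which (6) holds. If $0<\alpha<\kappa_0$, there are $x\in X$ and a set of inequalities with the following property. After these are relaxed by any positive amount, $\bar w(x)$ is still a KKT point, but the iteration with fixed parameter $x$ satisfies no local bound $\|w_l-\bar w(x)\|\le C\alpha^l\|w_0-\bar w(x)\|$.

*Proof:* Choose $x,y,z$ that violate (6) with $\alpha$ in place of $\kappa$. The multipliers that vanish in each inequality row where $y$ vanishes form a face of the polytope $\Lambda(x)$. The left side of (6) is convex in the multiplier. So the violation persists at a vertex $y'$ of this face, and $z\in T(x,y')$.

The rows defining $T(x,y')$ are independent because $y'$ is a vertex. Relax all other inequalities. Then LICQ and strict complementarity hold, and the active set of the QP is locally constant.

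The KKT matrix of this QP is continuous and invertible. Hence $\Phi(\cdot,x)$ is differentiable at $\bar w(x)$. On $T(x,y')$, its derivative is the $A$-self-adjoint operator that represents the form $A-W(\bar w(x),y')$. This operator has an eigenvalue of modulus greater than $\alpha$. Differentiating the asserted bound at $\bar w(x)$ gives a contradiction as $l\to\infty$. □

We draw four conclusions from these results.

1. The error stays bounded. If the drift and the prediction error are at most $\delta_1$ and $\delta_2$ in the metric $d$, then
$$\limsup_k\|e^k\|\le C(\alpha^j\delta_1+\delta_2)/(1-\alpha^{j+1}).$$
2. Under LICQ or constant rank, part (a) is linear in the parameter increments, as (2) is. For fixed $\epsilon_0$, the radius and the rate do not deteriorate as $\sigma\to0$. Part (b) is linear whenever $\bar w$ is Lipschitz continuous, with no rank condition.
3. The by-product (22) contains the known Hölder continuity under MFCQ (Gfrerer, 1987) and Lipschitz continuity under constant rank (Ralph and Dempe, 1995).
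4. In another respect Theorem 8 is narrower than (2). It treats the SQP scheme (5) instead of abstract algorithms, and it does not recover the quadratic bounds that (2) gives for exact Hessians under strong regularity. Its constants come from a compactness argument and are not explicit.

## 5. EXAMPLES

In both examples the parameter enters only through the initial value constraint $s=x$, as in (1). The variable $t$ is a slack, and $A=I$.

**Proposition 11.** Let $\kappa\in(0,1)$ and $j\ge0$ satisfy $\tau\kappa^j>1$. There are a problem satisfying Assumptions 1 and 2, with affine $\bar w$, and a constant $c_0>0$ with the following property. For every small $\epsilon>0$, some run of (5) has $\|e^0\|\le\epsilon$ and parameter increments at most $8\epsilon^2$, but $\|e^k\|\ge c_0\epsilon$ for all $k$.

*Proof:* For $x\in X=[0,1]\times[-1,0]^2$, consider

$$
\begin{aligned}
\min_{s,u,t}\ \tfrac12u^2+t\quad\text{s.t.}\quad &s=x,\qquad\tfrac\kappa2u^2\le t,\\
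&-\tfrac\kappa2u^2+s_1u+s_2\le t,\qquad-\tfrac\kappa2u^2-s_1u+s_3\le t .
\end{aligned}\tag{24}
$$

Here $\bar w(x)=(x,0,0)$, and increasing $t$ verifies MFCQ. The inequality multipliers satisfy $\mu_0+\mu_++\mu_-=1$ and $x_1(\mu_+-\mu_-)=0$. Thus every vector in $T(x,y)$ has zero components in $s$ and $t$. Since $W_{uu}=1+\kappa(\mu_0-\mu_+-\mu_-)$, condition (6) holds.

Keep $x_1=s_1=\epsilon$ and take $x_2,x_3\in\{0,-5\epsilon^2\}$. Write $u=\epsilon U$ and $t=\epsilon^2\vartheta$. The QP minimizes

$$\tfrac12(U^+)^2+\vartheta^++\tfrac{\epsilon^2}2(\vartheta^+-\vartheta)^2$$

subject to $\vartheta^+\ge\max\{\ell_0,\ell_+,\ell_-\}$, where

$$
\ell_0=\kappa UU^+-\tfrac\kappa2U^2,\qquad\ell_+=-\ell_0+U^++\frac{x_2}{\epsilon^2},\qquad\ell_-=-\ell_0-U^++\frac{x_3}{\epsilon^2}.
$$

Dropping the last term of the cost changes the solution by $O(\epsilon)$, uniformly on bounded sets, because $\frac12(U^+)^2+\max\{\ell_0,\ell_+,\ell_-\}$ is strongly convex. We compute the steps of this limit problem for $|U|\le1$. A constraint with offset $-5$ is inactive whenever $|U^+|\le1$.

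For the inner steps choose $x_2=x_3=-5\epsilon^2$. Then $U^+=-\kappa U$.

For a feedback step from $U>0$ choose $x_2=0$ and $x_3=-5\epsilon^2$. The minimizer of $\frac12(U^+)^2+\ell_+$ is $U^+=\kappa U-1=:-\varrho U$. At this point

$$\ell_+-\ell_0=(\kappa+\kappa\varrho-\varrho^2)U^2,$$

so it solves the QP whenever $0<\varrho<\tau$. For $U<0$, exchange $x_2$ and $x_3$.

One sample therefore maps $|U|$ to $1-\kappa^{j+1}|U|$, provided that $\varrho<\tau$. The fixed point is $U^*=1/(1+\kappa^{j+1})$, and there $\varrho=\kappa^{-j}<\tau$. A small closed interval $Z\subset(0,1)$ centered at $U^*$ is thus mapped into its interior, and $|\vartheta^+|\le3$ in every step. By uniform convergence, the set $\{|U|\in Z,\ |\vartheta|\le4\}$ is invariant from sample to sample for small $\epsilon>0$. Start at $U=U^*$, $\vartheta=0$. □

In this example $d_w=O(\epsilon^2)$, so the conclusion of Theorem 8(b) fails. For the RTI, the hypothesis $\tau>1$ means exactly $\kappa>1/2$. For such $\kappa$, a step with $1<\varrho<\tau$ also shows that the primal iterates are not uniformly Q-linearly convergent in any norm.

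For $\kappa>1/2$, the number of inner iterations that guarantees (b) for all problems therefore lies between

$$
\frac{\ln\tau}{\ln(1/\kappa)}\qquad\text{and}\qquad1+\Big\lceil\frac{\ln(7/(1-\kappa))}{\ln(1/\kappa)}\Big\rceil .
$$

The second example shows that inner iterations cannot improve the order of the last term in (21).

**Proposition 12.** There are a problem satisfying Assumptions 1 and 2 and a constant $c_0>0$ with the following property. For all small $\sigma\ge0$ and $\delta>0$, there are $\tilde x,x\in X_\sigma$ at distance $\delta$ with

$$\|\Phi(\bar w(\tilde x),x)-\bar w(x)\|\ge c_0\,d_\sigma(\tilde x,x).$$

*Proof:* Let $a=1/5$, let $X$ be a small closed ball about $0\in\mathbb R^2$, and consider

$$
\min_{s,u,p,t}\ \tfrac12(u^2+p^2)+aup+t\quad\text{s.t.}\quad s=x,\quad\tfrac a2u^2\le t,\quad-\tfrac a2u^2+s_1u+s_2\le t .\tag{25}
$$

Eliminating $s$ and $t$ leaves a maximum of two quadratics whose Hessians are within $2a$ of $I$. So the solution is unique and continuous, and MFCQ holds as before. Vectors $z\in T(x,y)$ have $z_s=0$, and $|z_t|$ is at most a small multiple of $|z_u|$ if $X$ is small. Hence (6) holds with some $\kappa<1/2$.

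Let $0<\delta\le\epsilon^2$, $\tilde x=(\epsilon,0)$ and $x=(\epsilon,\delta)$. Then $\bar w(\tilde x)=(\tilde x,0,0,0)$. At $x$, the solution has $u=-\omega$ and $p=a\omega$, where $\omega>0$ solves $a\omega^2+\epsilon\omega=\delta$. Indeed, both inequalities are active there, and the multiplier of the second is

$$(1+a-a^2)\,\omega/(\epsilon+2a\omega)\in[0,1].$$

Moreover, $\omega\ge\delta/(2\epsilon)$.

The QP at $(\bar w(\tilde x),x)$ has the solution $\Delta u=-\delta/\epsilon$, $\Delta p=\Delta t=0$, with multipliers $1-\delta/\epsilon^2$ and $\delta/\epsilon^2$. Its error in $p$ is therefore at least $a\delta/(2\epsilon)$.

At both solutions, the Jacobian without its $p$-column is a bounded square matrix whose determinant has modulus $|s_1-2au|\ge\epsilon$. Deleting rows cannot decrease the least singular value of a matrix of full row rank. So $\sigma(\tilde x),\sigma(x)\ge c_1\epsilon$ for some $c_1>0$. Choose $\epsilon=\max\{\sqrt\delta,\sigma/c_1\}$. □

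**Remark 13.** Exact Jacobians cannot simply be dropped from Theorem 8. A level C iteration (Bock et al., 2007) uses a frozen Jacobian $\hat J$ and adds $(J(w)-\hat J)^\top y$ to the gradient, where $y$ is the previous multiplier.

Take (24) with $x=s=0$, and freeze the Jacobian at $u=\hat u>0$. Put $\beta=\mu_0-\mu_+-\mu_-$, and start from $t=0$, $\beta=0$ and $u_0=\kappa\hat u/(2j)$. The KKT conditions show that $t$ remains zero and

$$
u^+=u-\frac{u^2}{2\hat u},\qquad\beta^+=\beta-\frac{u^++\kappa\beta u}{\kappa\hat u},
$$

as long as $|\beta^+|\le1$. Each step changes $\beta$ by at most $1/j$, so these formulas hold for $j$ steps. They give $u_j\ge\frac34u_0=3\kappa\hat u/(8j)$, which excludes a bound $C\alpha^j\hat u$ for every $\alpha<1$.

## 6. CONCLUSION

With exact Jacobians, the AS-RTI contracts locally under MFCQ and condition (6), at the same rate as for nondegenerate problems. Degeneracy changes the order of the prediction error term. For $\kappa>1/2$, it can also make inner iterations necessary if the error is to be controlled by the motion of the solution. The borderline case $\kappa=1/2$ for the RTI remains open, as does the logarithmic gap in the number of inner iterations.
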